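# A short proof of the Newton and parameter dependence theorems for rational matrix equations of stochastic control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Riccati equations, Newton's method, resolvent positive operators, stabilizing solutions, parameter dependence

## 1 Introduction

Linear-quadratic control of systems with multiplicative noise leads to rational matrix equations of Riccati type, whose study goes back to Wonham [Won68]. Damm and Hinrichsen showed that the weight matrices admitting a stabilizing solution form an open set, and that on this set the solution is analytic and monotone in the weight [DH00, Theorem 22]. Their proof rests on a nonlocal convergence theorem for Newton's method applied to concave operators with resolvent positive derivatives [DH00, Theorem 17], which they quote from earlier work. This note proves both theorems from first principles. The only change is that the quadratic rate of convergence is asserted for locally Lipschitz derivatives. Every rational operator has this property, and the rate can fail without it (Remark 7).

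Monotone convergence of Newton's method is classical [Van67], [Kle68]. The difficulty in the present setting is to show that the iterates remain stabilizing. The proof in [DH01], [DH03], which I describe from memory, argues by contradiction with a Krein–Rutman eigenvector of the adjoint derivative. The closest work to the present one is by Ackermann and Reis [AR26]. For Riccati operators of Itô systems they construct a Lyapunov matrix instead, using completion of the square and a compactness argument on the kernel of the difference of two feedback matrices.

Our Lyapunov matrix has the same form as theirs. The simplification is in its verification, which consists of adding two first-order inequalities (Lemma 4). This needs no eigenvectors, adjoints, kernels or compactness. It also makes no reference to feedback, so it proves the abstract theorem. The Perron–Frobenius theory of positive operators is not used anywhere.

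Sec. 2 fixes the notation. Sec. 3 contains the proofs, first of the Newton theorem (Theorem 6) and then of the results on parameter dependence (Theorems 8 and 9).

## 2 The rational matrix operator

Let $\mathcal H^n$ be the real space of Hermitian $n\times n$ matrices over $\mathbb K=\mathbb R$ or $\mathbb C$, ordered by the cone $\mathcal H^n_+$ of nonnegative definite matrices. A linear map between such spaces is *positive* if it preserves nonnegative definiteness. A linear map $T:\mathcal H^n\to\mathcal H^n$ is *resolvent positive* if $(\alpha-T)^{-1}$ is positive for all large real $\alpha$. It is *stable* if its spectrum $\sigma(T)$ lies in the open left half-plane $\mathbb C_-$.

Fix $A\in\mathbb K^{n\times n}$, $B\in\mathbb K^{n\times m}$ and a positive linear map $\Pi:\mathcal H^n\to\mathcal H^{n+m}$, and put

$$\Gamma(X)=\begin{bmatrix}A^*X+XA&XB\\ B^*X&0\end{bmatrix}+\Pi(X).$$

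For an arbitrary weight $M\in\mathcal H^{n+m}$ we write

$$M+\Gamma(X)=\begin{bmatrix}P(X)&S(X)\\ S(X)^*&Q(X)\end{bmatrix},\qquad \mathcal R^M(X)=P(X)-S(X)Q(X)^{-1}S(X)^*. \tag{1}$$

The dependence of the blocks on $M$ is suppressed. The relevant domains are

$$\operatorname{dom}\mathcal R^M=\{X:\det Q(X)\ne0\},\qquad \operatorname{dom}_+\mathcal R^M=\{X:Q(X)>0\}.$$

As in [DH00], solutions of $\mathcal R^M(X)=0$ and of $\mathcal R^M(X)\ge0$ are always sought in $\operatorname{dom}_+\mathcal R^M$.

For $F\in\mathbb K^{m\times n}$ and $N\in\mathcal H^{n+m}$ let

$$N_F=\begin{bmatrix}I\\F\end{bmatrix}^*N\begin{bmatrix}I\\F\end{bmatrix},\qquad T_F(X)=\Gamma(X)_F=(A+BF)^*X+X(A+BF)+\Pi(X)_F .$$

For $X\in\operatorname{dom}\mathcal R^M$ put $F_X=-Q(X)^{-1}S(X)^*$. Completing the square gives, for every $F$,

$$M_F+T_F(X)=\mathcal R^M(X)+(F-F_X)^*Q(X)(F-F_X). \tag{2}$$

## 3 The equation $\mathcal R^M(X)=0$

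### 3.1 A Lyapunov criterion

The following criterion is classical (compare [Sch65]). We include its short proof.

**Lemma 1** *For a resolvent positive $T:\mathcal H^n\to\mathcal H^n$ the following are equivalent:*

*(i) $T$ is stable.*

*(ii) $T$ is invertible and $-T^{-1}$ is positive.*

*(iii) $T(H)<0$ for some $H\ge0$.*

**Proof:** For $t\ge0$ the map $e^{tT}=\lim_{k\to\infty}(1-tT/k)^{-k}$ is positive. Hence (i) implies (ii), because $-T^{-1}=\int_0^\infty e^{tT}dt$. Given (ii), take $H=-T^{-1}(I)$ to obtain (iii).

Assume (iii). After adding a small multiple of $I$ to $H$, we have $H>0$ and $T(H)\le-cH$ for some $c>0$. Then $e^{ct}e^{tT}(H)$ has nonpositive derivative, so $0\le e^{tT}(H)\le e^{-ct}H$. Every Hermitian matrix lies between two multiples of $H$. Thus $e^{tT}\to0$ as $t\to\infty$, which is (i). □

### 3.2 Concave operators

**Definition 2** *Let $D_+\subset D\subset\mathcal H^n$ be open sets and let $f:D\to\mathcal H^n$ be Fréchet differentiable. We call $f$* admissible *if*

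*(a) $D_++\mathcal H^n_+\subset D_+$,*

*(b) $f(Z)\le f(X)+f'_X(Z-X)$ for all $X\in D$ and $Z\in D_+$,*

*(c) $f'_X$ is resolvent positive for all $X\in D$.*

*A matrix $X\in D$ is* stabilizing *if $f'_X$ is stable. A matrix $X\in D_+$ is a* subsolution *if $f(X)\ge0$, and a* strict subsolution *if $f(X)>0$.*

Conditions (a)–(c) are the structural hypotheses of [DH00, Theorem 17].

**Proposition 3** *Every $T_F$ is resolvent positive. Every $\mathcal R^M$ is admissible with $D=\operatorname{dom}\mathcal R^M$ and $D_+=\operatorname{dom}_+\mathcal R^M$, and $(\mathcal R^M)'_X=T_{F_X}$.*

**Proof:** Write $T_F=L+\Pi_F$, where $L(X)=C^*X+XC$ with $C=A+BF$, and $\Pi_F(X)=\Pi(X)_F$ is a positive map. For large $\alpha$ the resolvent

$$G_\alpha=(\alpha-L)^{-1}:\ X\mapsto\int_0^\infty e^{-\alpha t}e^{tC^*}Xe^{tC}dt$$

is positive and of small norm. Hence $(\alpha-T_F)^{-1}=\sum_{k\ge0}(G_\alpha\Pi_F)^kG_\alpha$ is positive.

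Condition (a) holds because $\Pi$ is positive. Now fix $X\in D$ and $F=F_X$. By (2),

$$M_F+T_F(Z)-\mathcal R^M(Z)=(F_X-F_Z)^*Q(Z)(F_X-F_Z).$$

The right side is $O(\|Z-X\|^2)$ as $Z\to X$, so $M_F+T_F(\cdot)$ is the tangent of $\mathcal R^M$ at $X$. This gives the formula for the derivative, and with it (c). For $Z\in D_+$ the right side is nonnegative definite, which is (b). □

### 3.3 Newton's method

A Newton step passes to the zero of a tangent. The next lemma treats any stable affine majorant, and it is the heart of the proof.

**Lemma 4** *Let $f$ be admissible with a subsolution $\hat X$. Let $\ell:\mathcal H^n\to\mathcal H^n$ be an affine map with $f\le\ell$ on $D_+$, whose linear part $T$ is stable and resolvent positive. Then the zero $X$ of $\ell$ lies in $D_+$, satisfies $X\ge\hat X$ and $f(X)\le0$, and is stabilizing.*

**Proof:** We have $T(\hat X-X)=\ell(\hat X)\ge f(\hat X)\ge0$, so $X\ge\hat X$ by Lemma 1. Hence $X\in D_+$ and $f(X)\le\ell(X)=0$.

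Let $H=-T^{-1}(I)\ge0$. For $\varepsilon>0$ we have $f(X+\varepsilon H)\le\ell(X+\varepsilon H)=-\varepsilon I$. Condition (b) and the differentiability of $f$ at $X$ give, respectively,

$$f'_X(X-\hat X)\le f(X),\qquad f'_X(\varepsilon H)\le-f(X)-\varepsilon I+o(\varepsilon).$$

Adding these, we obtain for small $\varepsilon>0$

$$f'_X(X-\hat X+\varepsilon H)\le-\varepsilon I+o(\varepsilon)<0. \tag{3}$$

Since $X-\hat X+\varepsilon H\ge0$, Lemma 1 shows that $f'_X$ is stable. □

**Remark 5** Up to sign conventions and scaling, the matrix $X-\hat X+\varepsilon H$ is the Lyapunov matrix of [AR26, Lemma 4.3 and Theorem 4.4]. There the residual $f(X)$ is expressed as a square in the difference of two feedback matrices, and a separate lemma shows that a multiple of this square absorbs the change in the derivative. In (3) the residual cancels, so its form never has to be known.

**Theorem 6** (compare [DH00, Theorem 17]) *Let $f$ be admissible, suppose that it has a subsolution, and let $X_0\in D$ be stabilizing.*

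*(i) The Newton iterates $X_{k+1}=X_k-(f'_{X_k})^{-1}f(X_k)$ are well defined and stabilizing. For $k\ge1$ they lie in $D_+$ and decrease to a solution $X_+\in D_+$ of $f(X)=0$. This solution is the greatest subsolution, and so it does not depend on $X_0$.*

*(ii) $X_+$ is stabilizing if and only if there is a strict subsolution. Otherwise $0\in\sigma(f'_{X_+})\subset\mathbb C_-\cup i\mathbb R$.*

*(iii) Every stabilizing solution of $f(X)=0$ in $D_+$ equals $X_+$.*

*(iv) If $X_+$ is stabilizing, the convergence is superlinear. It is quadratic if, in addition, $f'$ is Lipschitz near $X_+$, as is the case for $f=\mathcal R^M$.*

**Proof:** (i) Write $T_k=f'_{X_k}$. If $X_k$ is stabilizing, Lemma 4 applies to the tangent at $X_k$, whose zero is $X_{k+1}$. By induction, each $X_k$ with $k\ge1$ is stabilizing, lies in $D_+$, dominates every subsolution and satisfies $f(X_k)\le0$. Therefore $X_{k+1}-X_k=-T_k^{-1}f(X_k)\le0$ for $k\ge1$. The iterates decrease to a limit $X_+$ that dominates every subsolution, and $X_+\in D_+$ by (a).

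The $T_k$ converge to $T_+=f'_{X_+}$. For rational $f$ this is obvious, and in general it follows from the usual argument for concave functions. Indeed, for $H\in\mathcal H^n$, small $t>0$ and all large $k$, condition (b) gives

$$\frac{f(X_k+tH)-f(X_k)}{t}\le T_k(H)\le\frac{f(X_k)-f(X_k-tH)}{t}.$$

Both bounds tend to $T_+(H)$ if first $k\to\infty$ and then $t\to0$. It follows that $f(X_+)=\lim T_k(X_k-X_{k+1})=0$.

(ii) If $\hat X$ is a strict subsolution, then $X_+-\hat X\ge0$, and $T_+(X_+-\hat X)\le-f(\hat X)<0$ by (b). So $T_+$ is stable by Lemma 1. Conversely, let $T_+$ be stable and put $H=T_+^{-1}(I)$. Then $f(X_++\varepsilon H)=\varepsilon I+o(\varepsilon)$, so $X_++\varepsilon H$ is a strict subsolution for small $\varepsilon>0$.

As a limit of stable maps, $T_+$ always has its spectrum in $\mathbb C_-\cup i\mathbb R$. If $0\notin\sigma(T_+)$, then $-T_+^{-1}=\lim(-T_k^{-1})$ is positive, and $T_+$ is stable by Lemma 1.

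(iii) Started at a stabilizing solution, the iteration is constant, and by (i) it converges to $X_+$.

(iv) The inverses $T_k^{-1}$ converge to $T_+^{-1}$, and

$$X_{k+1}-X_+=T_k^{-1}\big(f(X_+)-f(X_k)-T_k(X_+-X_k)\big).$$

The expression in parentheses is $o(\|X_k-X_+\|)$, since $f$ is differentiable at $X_+$ and $T_k\to T_+$. It is $O(\|X_k-X_+\|^2)$ if $f'$ is Lipschitz near $X_+$. □

**Remark 7** In [DH00, Theorem 17] the quadratic rate is stated without a Lipschitz condition. Read literally, that clause is false. The function $f(x)=-x-|x|^{3/2}$ is admissible on $D=D_+=\mathbb R$ and has the stabilizing solution $x_+=0$. From any $x_0>0$, Newton's method gives $x_{k+1}=x_k^{3/2}/(2+3\sqrt{x_k})$, which converges with order $3/2$ only. The rational operators treated in [DH00] are not affected.

### 3.4 Dependence on the weight matrix

With $A$, $B$ and $\Pi$ fixed, consider the sets

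$$\begin{aligned}
\mathcal M_0&=\{M:\mathcal R^M\text{ has a stabilizing matrix in }\operatorname{dom}\mathcal R^M\},\\
\mathcal M_1&=\{M:\mathcal R^M\text{ has a subsolution}\},\\
\mathcal M_2&=\{M:\mathcal R^M(X)=0\text{ has a stabilizing solution in }\operatorname{dom}_+\mathcal R^M\}.
\end{aligned}$$

The next theorem can be proved without Newton's method. Where [DH00] appeals to the convergence theorem, a standard comparison argument suffices (compare [Wim85], [DFHM04]). The use of the implicit function theorem is the same as in [DH00] and, for deterministic systems, in [Del84].

**Theorem 8** ([DH00, Theorem 22]) *The sets $\mathcal M_0$ and $\mathcal M_2$ are open. For $M\in\mathcal M_2$ the stabilizing solution $X_+(M)\in\operatorname{dom}_+\mathcal R^M$ is unique, and the map $X_+:\mathcal M_2\to\mathcal H^n$ is real analytic and order-preserving.*

**Proof:** Let $M\le N$ belong to $\mathcal M_2$, with stabilizing solutions $X$ and $Y$ respectively. Let $F=F_Y$, formed with the weight $N$. Then $T_F$ is stable, and $N_F+T_F(Y)=0$ by (2). Using (2) again,

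$$T_F(X-Y)=N_F+T_F(X)\ge M_F+T_F(X)\ge\mathcal R^M(X)=0.$$

Thus $X\le Y$ by Lemma 1. This proves monotonicity, and the case $M=N$ gives uniqueness.

The map $(M,X)\mapsto\mathcal R^M(X)$ is real analytic on the open set where $\det Q(X)\ne0$. On this set, stability of $(\mathcal R^M)'_X$ and the inequality $Q(X)>0$ are open conditions on $(M,X)$. In particular $\mathcal M_0$ is the projection of an open set, and so it is open.

Let $M\in\mathcal M_2$. The derivative of $\mathcal R^M$ at $X_+(M)$ is invertible. The analytic implicit function theorem [Die69] therefore gives an analytic map $N\mapsto X(N)$ near $M$ with $X(M)=X_+(M)$ and $\mathcal R^N(X(N))=0$. Both open conditions persist for $N$ close to $M$. Hence $N\in\mathcal M_2$, and $X(N)=X_+(N)$ by uniqueness. □

Lemma 4 and Theorem 6 also yield the companion results for solutions that need not be stabilizing.

**Theorem 9** *Suppose that $T_F$ is stable for some $F$, as is the case whenever $\mathcal M_0\ne\emptyset$.*

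*(i) Every $M$ with $\operatorname{dom}_+\mathcal R^M\ne\emptyset$ belongs to $\mathcal M_0$. For every $M\in\mathcal M_1$ there is a greatest subsolution $X_+(M)$. It solves $\mathcal R^M(X)=0$, and for $M\in\mathcal M_2$ it is the stabilizing solution.*

*(ii) $\mathcal M_1$ is convex and $\mathcal M_1+\mathcal H^{n+m}_+\subset\mathcal M_1$. On $\mathcal M_1$ the map $X_+$ is order-preserving and concave.*

*(iii) $\mathcal M_2=\{M:M+\Gamma(X)>0\text{ for some }X\in\mathcal H^n\}$. Consequently*

$$\mathcal M_2+\mathcal H_+^{n+m}\subset\mathcal M_2\subset\mathcal M_1\subset\overline{\mathcal M_2},\qquad (1-\tau)\mathcal M_2+\tau\mathcal M_1\subset\mathcal M_2\quad(0\le\tau<1).$$

**Proof:** (i) Choose $\hat X\in\operatorname{dom}_+\mathcal R^M$. Adding a multiple of $I$ to the upper left block of $M$ adds the same constant to $\mathcal R^M$, and changes neither its domains nor its derivatives. To prove $M\in\mathcal M_0$ we may thus assume that $\hat X$ is a subsolution. By (2), the affine map $\ell=M_F+T_F(\cdot)$ majorizes $\mathcal R^M$ on $\operatorname{dom}_+\mathcal R^M$. By Lemma 4 its zero is stabilizing. The remaining assertions follow from Theorem 6.

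(ii) By (1), $\mathcal R^M(X)$ is a Schur complement. So $X$ is a subsolution for $M$ if and only if

$$Q(X)>0\quad\text{and}\quad M+\Gamma(X)\ge0. \tag{4}$$

The pairs $(M,X)$ satisfying (4) form a convex set, and (4) persists when $M$ increases. Hence, for $M\in\mathcal M_1$, the matrix $X_+(M)$ is a subsolution for every $N\ge M$. Likewise, for $M,N\in\mathcal M_1$ and $0\le\tau\le1$, the matrix $(1-\tau)X_+(M)+\tau X_+(N)$ is a subsolution for $(1-\tau)M+\tau N$. Both claims on $X_+$ follow, since it is the greatest subsolution.

(iii) In the same way, $X$ is a strict subsolution if and only if $M+\Gamma(X)>0$. The description of $\mathcal M_2$ now follows from (i) and Theorem 6 (ii), (iii). The inclusions follow from this description and (4). For the closure, note that $M\in\mathcal M_1$ implies $M+\varepsilon I\in\mathcal M_2$ for all $\varepsilon>0$. □

**Remark 10** Theorem 9 contains Theorems 19 and 20 and Corollary 23 of [DH00]. For an Itô system, stability of $T_F$ means that the feedback $F$ is mean-square stabilizing [DH00, Theorem 2]. Remark 16 of [DH00] asks whether the existence of such a feedback makes $\mathcal R^M$ stabilizable when the lower right block of $M$ is not definite. Part (i) shows that it does, under that paper's standing assumption $\operatorname{dom}_+\mathcal R^M\ne\emptyset$. No priority is claimed for this consequence; compare [AR26, Theorem 4.4].
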